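# Amortized Cost of Exact Sampling from Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive rejection sampling (ARS) is a standard method for drawing exact samples from a log-concave density that is expensive to evaluate. Gilks and Wild observed empirically in 1992 that it uses about $n^{1/3}$ evaluations for $n$ samples. This leaves open whether the law holds for every log-concave density, and whether any exact sampler can do better. We answer both questions. By treating ARS as a bandit algorithm that allocates exposure in proportion to merit, we prove the cube-root law and its extension $n^{d/(d+2)}$ to dimension $d$. We then show that ARS is suboptimal in every dimension. The optimal number of evaluations is $\Theta(n^{1/5})$ for $d=1$, $\widetilde\Theta(n^{1/3})$ for $d=2$, and $\Theta(n^{(d-1)/(d+1)})$ for $d\ge3$. We also determine the optimal exponent for well-conditioned densities.

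## 1 Introduction

Rejection sampling turns evaluations of an unnormalized density into exact, independent samples. For log-concave densities, ARS (Gilks & Wild, 1992) also learns from each evaluation. It tightens an upper bound on the density, called the envelope, and a lower bound, called the squeeze. Only proposals that fall between the two require a new evaluation, so samples become cheaper over time.

How much cheaper they become has not been settled. Gilks and Wild reported that the total number of evaluations grows roughly like $n^{1/3}$, but we know of no proof, and Achddou et al. (2019) list ARS among the methods without an efficiency guarantee. We also know of no matching bounds on the number of evaluations that $n$ exact samples require from the best possible algorithm.

To see why the cube root might not be optimal, consider a smooth density on an interval of length $h$. The interval receives about $m=nh$ samples, and a tangent approximates the log-density to within $\epsilon\approx h^2$. A squeeze leaves about $m\epsilon$ of these samples undecided, which is constant when $h=n^{-1/3}$. However, their joint log-likelihood ratio fluctuates by only $\sqrt m\,\epsilon$, which is already constant when $h=n^{-1/5}$. The difficulty is to exploit this cancellation while remaining exact, and without assuming smoothness or a known support.

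Our starting point is the analysis of merit-based exposure by Wang et al. (2021). Their bandit algorithms normalize an estimate $f_t$ of an unknown merit $f$ and play $\pi_t\propto f_t$. Their fairness analysis rests on the bound
$$\|\pi_t-\pi^\star\|_1\le 2\,\mathbb E_{a\sim\pi_t}\big[|f_t(a)-f(a)|/f_t(a)\big],\qquad \pi^\star\propto f.$$
The error is thus controlled by a relative confidence width under the deployed policy, and the policy's own samples shrink that width. In ARS, this on-policy width is exactly the probability of an evaluation.

Summing these widths proves the cube-root law. The same argument, one dimension lower, lets us learn the level sets of the density at the optimal cost. Inside the level sets we introduce a block rejection step, which accepts or rejects all the samples of a cell at once. The resulting algorithm, Block-ARS, matches a lower bound that we prove for all exact samplers. The exponents of $n$ are as follows.

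| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| ARS | $1/3$ | $1/2$ | $3/5$ | $d/(d+2)$ |
| Optimal, all log-concave densities | $1/5$ | $1/3$ | $1/2$ | $(d-1)/(d+1)$ |
| Optimal, well-conditioned densities | $1/5$ | $1/3$ | $3/7$ | $(d-2)/d$ |

## 2 Related Work

Most work on the query complexity of sampling concerns a single sample. For condition number $\kappa$, this costs $\Theta(\log\log\kappa)$ queries in one dimension (Chewi et al., 2022a) and $\Theta(\log\kappa)$ in any fixed higher dimension (Chewi et al., 2023). The sampler of Chewi et al. (2022a) then pays a constant per additional sample. Chewi et al. (2022b) study the cost of building envelopes for discrete distributions, and ask about the complexity of rejection sampling on continuous spaces.

Erraqabi et al. (2016) and Achddou et al. (2019) bound the rejection rate of adaptive samplers for Hölder densities. Their model evaluates the density at every proposal, and the lower bound of Achddou et al. applies within that model. We count evaluations and allow arbitrary algorithms. Pedramfar and Ravanbakhsh (2026) study regret when learning to sample from a tilted distribution, where the deployed distributions are allowed to be inexact.

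Closest to our question is the literature on envelopes and squeezes (Devroye, 1986; Gilks & Wild, 1992; Hörmann et al., 2004), which includes multivariate versions. For a smooth univariate density, $k$ well-placed tangents leave a gap of order $k^{-2}$. Balancing $k$ against $n/k^2$ explains the exponent $1/3$, and we know of no earlier exact sampler with a smaller one. This calculation does not cover the random tangents of ARS or general log-concave densities.

Several of our tools are borrowed. Querying only undecided points is the principle of disagreement-based active learning (Cohn et al., 1994), and our width bound uses the standard bracketing argument for set estimation (Korostelev & Tsybakov, 1993). The Poisson coin in the block step comes from exact simulation of diffusions (Beskos & Roberts, 2005), and we use it in the form of first-order rejection sampling (Chen et al., 2026). The new step is to apply it to a whole point configuration, with an estimator that captures the cancellation between points. We also use multilevel estimation (Giles, 2008), adaptive subdivision (Birman & Solomyak, 1967), and coverings by Macbeath regions (Ewald et al., 1970; Bárány & Larman, 1988).

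Our rates for general log-concave densities have a statistical counterpart. Kim and Samworth (2016) prove lower bounds of $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$ on the squared Hellinger risk of log-concave density estimation. Our query rates are $n$ times these, and our lower bound adapts their construction with spherical caps.

## 3 Log-Concave Densities in the Amortized Setting

We first define the problem and state the lower bound. We then analyze ARS and present Block-ARS. Appendix A contains all proofs.

### 3.1 Amortized Setting for Log-Concave Densities

Let $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $0<Z=\int e^{-V}<\infty$. The target is $\pi^\star=e^{-V}/Z$.

A query at $x$ returns $V(x)$. If $x$ is interior to $\operatorname{dom}V$, it also returns a subgradient $s$. If $x$ is outside the closure of $\operatorname{dom}V$, it returns a vector $s$ with $s\cdot(x'-x)<0$ for all $x'\in\operatorname{dom}V$. The oracle may be any measurable rule of this kind.

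The sampler is given $n$ and an initial envelope, namely a convex function $U\le V$ with $\int e^{-U}=RZ<\infty$. It need not know $R$. A sampler is *exact* if its output has law $(\pi^\star)^{\otimes n}$ on every instance. We write $N_n$ for its number of queries. All other computation is free, including drawing from a known distribution.

Throughout, $c,C>0$ depend only on the dimension unless stated otherwise, and
$$\alpha_d=\max\Big\{\frac15,\ \frac{d-1}{d+1}\Big\}.$$

**Theorem 3.1.1 (Lower Bound for All Exact Samplers).** *For $n\ge2$ and $R_0\ge2$, every exact sampler has an instance with $R\le R_0$ on which $\mathbb E N_n\ge c\,(n^{\alpha_d}+\log R_0)$. This holds even if the sampler knows $R_0$.*

### 3.2 ARS Algorithm

Let $K=\{(x,y):y\ge V(x)\}$ and $\mu(dx,dy)=e^{-y}dx\,dy$. Then $\mu(K)=Z$, and the $x$-marginal of $\mu$ conditioned on $K$ is $\pi^\star$. ARS maintains convex sets $I\subseteq K\subseteq O$.

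> **Algorithm 1: ARS**
>
> 1. Set $O=\{(x,y):y\ge U(x)\}$ and $I=\emptyset$.
> 2. Draw $(x,y)$ from $\mu$ conditioned on $O$.
> 3. If $(x,y)\in I$, output $x$. Otherwise query $x$, output it if $y\ge V(x)$, and update:
>    - If $V(x)<\infty$, replace $I$ by the convex hull of $I$ and $\{x\}\times[V(x),\infty)$. Intersect $O$ with $\{(x',y'):y'\ge V(x)+s\cdot(x'-x)\}$.
>    - If $V(x)=\infty$, intersect $O$ with $\{(x',y'):s\cdot(x'-x)<0\}$.
> 4. Return to Step 2 until there are $n$ outputs.

Almost surely, no proposal lies over the boundary of $\operatorname{dom}V$. Each output has law $\pi^\star$ given the past, so ARS is exact. For $d=1$ this is the algorithm of Gilks and Wild, with their starting tangents absorbed into $U$.

Let $\overline f_t$ and $\underline f_t$ be the $x$-marginal densities of $\mu$ restricted to $O$ and to $I$ in round $t$. These are the envelope and the squeeze. ARS plays $\pi_t\propto\overline f_t$, and it queries with probability
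$$\frac{\mu(O\setminus I)}{\mu(O)}=\mathbb E_{x\sim\pi_t}\bigg[\frac{\overline f_t(x)-\underline f_t(x)}{\overline f_t(x)}\bigg].$$
This is the on-policy width described in the introduction. The next two theorems determine its sum over the rounds.

**Theorem 3.2.1 (ARS Upper Bound).** *On every instance, ARS satisfies $\mathbb E N_n\le C\,(n^{d/(d+2)}+\log R)$.*

**Theorem 3.2.2 (ARS Lower Bound).** *If $V$ is finite and strongly convex on some open ball, then ARS satisfies $\mathbb E N_n\ge c\,n^{d/(d+2)}$, where $c>0$ depends on $V$ and $R$.*

For $d=1$ these theorems establish the cube-root law. Since $d/(d+2)=\alpha_{d+1}$, ARS pays the rate of Theorem 3.1.1 for one dimension more than the target has. Intuitively, it samples the auxiliary coordinate $y$ exactly and then discards it.

### 3.3 Block-ARS Algorithm

Write $\operatorname{Poi}(\nu)$ for the law of a Poisson process with intensity measure $\nu$, and view a configuration $\omega$ as a counting measure. Block-ARS draws from $\operatorname{Poi}(\lambda e^{-V})$. Given their number, the points of this process are i.i.d. from $\pi^\star$, and disjoint regions can be sampled independently.

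On a region where a bound $g\ge\lambda e^{-V}$ is known, we can use *thinning* (Lewis & Shedler, 1979). This draws from $\operatorname{Poi}(g)$ and keeps each point with probability $\lambda e^{-V}/g$, at an expected cost of $\int g$ queries. We use thinning only on regions of small mass.

Elsewhere we work on cells where $V=\ell+\rho$, with $\ell$ a known tangent and $0\le\rho\le\epsilon$. Let $\nu=\lambda e^{-\ell}$ on the cell. Lemma A.5.2 constructs, from very few queries, an unbiased estimate $Y$ of $\int\rho\,d(\omega-\nu)$ with a known bound $|Y|\le T(\omega)$.

> **Algorithm 2: Block rejection on one cell**
>
> 1. Draw $\omega$ from the law proportional to $e^{T(\omega)}\operatorname{Poi}(\nu)(d\omega)$, and put $T=T(\omega)$.
> 2. Draw a $\operatorname{Poisson}(2T)$ number of independent estimates $Y_i$. Independently draw $\omega'\sim\operatorname{Poi}(\epsilon^2\nu)$.
> 3. Return $\omega$ with probability
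> $$\prod_i\frac{T-Y_i}{2T}\ \prod_{x\in\omega'}\Big(1-\frac{e^{-\rho(x)}-1+\rho(x)}{\epsilon^2}\Big).$$
> Otherwise go to Step 1.

> **Algorithm 3: Block-ARS**
>
> 1. Run ARS, discarding its outputs, until $\mu(O)\le2\mu(I)$. Use $O$ to change coordinates affinely and shift $V$, so that $V(x)\ge|x|$ and $Z\ge c_0$ for a constant $c_0\le1$. Put $\lambda=2n/c_0$, $J=\lceil\log\lambda\rceil$ and $m_j=\lambda e^{1-j}$.
> 2. For $j=1,\dots,J$, start from $I_j=\emptyset$ and the ball $O_j=B(0,j)$. Draw $\lceil m_j\rceil$ uniform points of $B(0,j)$ in turn, and query each point $x$ that lies in $O_j\setminus I_j$. If $V(x)\le j$, replace $I_j$ by $\operatorname{conv}(I_j\cup\{x\})$. Otherwise intersect $O_j$ with $\{x':s\cdot(x'-x)<0\}$.
> 3. Let $E_j=O_j\setminus\bigcup_{i<j}O_i$. Draw from $\operatorname{Poi}(\lambda e^{-V})$, using block rejection on each $E_j\cap I_j$ as in Lemma A.5.5, and thinning elsewhere.
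> 4. Repeat Step 3 until one run yields at least $n$ points. Output $n$ of them, chosen uniformly and in random order.

**Theorem 3.3.1 (Block-ARS Upper Bound).** *Block-ARS is exact, and on every instance*
$$\mathbb E N_n\le C\log R+C\cdot\begin{cases}n^{1/5},&d=1,\\ n^{1/3}\log^6(en),&d=2,\\ n^{(d-1)/(d+1)},&d\ge3.\end{cases}$$

For $d\ne2$ this matches Theorem 3.1.1 up to a constant, in both $n$ and $R$. Unlike ARS, the algorithm uses $n$ in advance.

## 4 Well-Conditioned Densities in the Amortized Setting

For $d\ge2$, the hard instances behind Theorem 3.1.1 exploit the boundary of the support. We now consider the well-conditioned class that is standard in the sampling literature, where there is no boundary.

### 4.1 Amortized Setting for Well-Conditioned Densities

**Condition 4.1.1 (Bounded Condition Number).** *$V$ is twice continuously differentiable, $V(0)=0$, $\nabla V(0)=0$, and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$ for a known $\kappa>1$.*

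In this section and its proofs, exactness is required only on this class, and constants may also depend on $\kappa$. Let
$$\gamma_d=\max\Big\{\frac d{d+4},\ 1-\frac2d\Big\}.$$

**Theorem 4.1.2 (Lower Bound under Bounded Condition Number).** *Every exact sampler has an instance satisfying Condition 4.1.1 on which $\mathbb E N_n\ge c\,n^{\gamma_d}$.*

### 4.2 Block Rejection Algorithm

Here the level sets need not be learned. We tile $\mathbb R^d$ by unit cubes, apply block rejection to the cubes near the origin, and thin the others.

**Theorem 4.2.1 (Upper Bound under Bounded Condition Number).** *Under Condition 4.1.1, there is an exact sampler with $\mathbb E N_n\le C\,n^{\gamma_d}\log^5(en)$. For $d=1$ the logarithm is absent.*

The two terms of $\gamma_d$ cross at $d=4$. Below this dimension, the cost comes from the smallest perturbations that $n$ samples can detect. Above it, the cost comes from the many cells that hold about one sample each. Exactness forces each of them to be queried with a small probability.

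## 5 Conclusions

We proved the cube-root law for ARS by summing on-policy widths, and showed that exact sampling can be polynomially cheaper than ARS in every dimension. For general log-concave densities, our bounds are tight up to constants except in dimension two. Logarithmic gaps remain there, and for well-conditioned densities with $d\ge2$. The results concern queries in fixed dimension. We have not optimized running time or the dependence on $d$, and we report no experiments.

## References

- Achddou, Lam-Weil, Carpentier, Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. ALT, 2019.
- Bárány, Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- Beskos, Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.
- Birman, Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
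- Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- Chen, Chewi, Daskalakis, Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- Chewi, Gerber, Lu, Le Gouic, Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. COLT, 2022a.
- Chewi, Gerber, Lu, Le Gouic, Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. AISTATS, 2022b.
- Chewi, de Dios Pont, Li, Lu, Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- Cohn, Atlas, Ladner. Improving generalization with active learning. *Machine Learning*, 1994.
- Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
- Erraqabi, Valko, Carpentier, Maillard. Pliable rejection sampling. ICML, 2016.
- Ewald, Larman, Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.
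- Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Gilks, Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 1992.
- Hörmann, Leydold, Derflinger. *Automatic Nonuniform Random Variate Generation*. Springer, 2004.
- Kim, Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
- Korostelev, Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
- Lewis, Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, 1979.
- Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- Pedramfar, Ravanbakhsh. The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.
- van der Vaart, Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Wang, Bai, Sun, Joachims. Fairness of exposure in stochastic bandits. ICML, 2021.

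## A Proofs of the Theorems

We write $|A|$ for the volume of a set $A$, and use three published results.

**(F1)** There is $a=a(D)\in(0,1)$ such that every log-concave density $p$ on $\mathbb R^D$ with mean zero and identity covariance satisfies $a\mathbf 1\{|z|\le a\}\le p(z)\le a^{-1}e^{-a|z|}$ (Lovász & Vempala, 2007; Kim & Samworth, 2016).

**(F2)** For $D\ge2$ and $\epsilon\le1$, there is a family of at most $\exp(C\epsilon^{-(D-1)/2})$ pairs $F\subseteq G$ with $|G\setminus F|\le\epsilon$, such that every convex subset of the unit cube lies between the sets of some pair (Bronshtein, 1976; van der Vaart & Wellner, 1996, §2.7). Such pairs are called brackets. For $D=1$, a grid gives $C\epsilon^{-2}$ brackets.

**(F3)** For a convex body $I\subset\mathbb R^d$ and $x\in I$, let $B_x=(I-x)\cap(x-I)$. With $\theta=(d-1)/(d+1)$, we have $|\{x\in I:|B_x|\le t\}|\le C|I|^\theta t^{1-\theta}$ for all $t>0$. For $d\ge2$ this is the bound on the wet part combined with its equivalence to Macbeath volumes (Bárány & Larman, 1988). For $d=1$ it is immediate.

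### A.1 Proof of Theorem 4.1.2

**Lemma A.1.1.** *Let the sets $A_i$ be disjoint. Suppose that the instance $V_i$, with target $\pi_i$, has the same input as $V$ and the same oracle answers outside $A_i$. Then every exact sampler run on $V$ satisfies*
$$\mathbb E N_n\ge\sum_i\operatorname{TV}\big((\pi^\star)^{\otimes n},\pi_i^{\otimes n}\big).$$

*Proof.* Run the sampler on $V$ and $V_i$ with the same randomness. The outputs agree unless the run on $V$ queries $A_i$. This event therefore has probability at least the $i$-th distance. Sum over $i$. ∎

*Proof of the theorem.* Let $V(x)=(1+\kappa)|x|^2/4$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$, $0\le\psi\le1/2$ and $\|\nabla^2\psi\|\le(\kappa-1)/2$. For $h\le1$, take $\lfloor1/h\rfloor^d$ disjoint cubes $A_i=a_i+(0,h)^d$ in $[0,1]^d$, and set
$$V_i(x)=V(x)+h^2\psi\big((x-a_i)/h\big).$$
Each $V_i$ satisfies Condition 4.1.1.

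Let $p=\pi^\star(A_i)\le\min\{1/2,Ch^d\}$ and $\delta=\int(1-e^{V-V_i})\,d\pi^\star\ge ch^{d+2}$. Then $p'=\pi_i(A_i)=(p-\delta)/(1-\delta)$, so $p-p'\ge\delta/2$.

First take $h=n^{-1/d}$. The probabilities that no sample falls in $A_i$ differ by
$$(1-p')^n-(1-p)^n\ge n(p-p')(1-p)^{n-1}\ge ch^2.$$
Lemma A.1.1 gives $\mathbb E N_n\ge cn^{1-2/d}$, which also proves the theorem for bounded $n$.

For large $n$, take $h=C_1n^{-1/(d+4)}$. Under the two laws, the number of samples in $A_i$ has means that differ by at least $cnh^{d+2}$ and variances at most $Cnh^d$. For large $C_1$, Chebyshev's inequality shows that the total variation distance is at least $1/2$. Hence $\mathbb E N_n\ge cn^{d/(d+4)}$. ∎

### A.2 Proof of Theorem 3.1.1

It suffices to prove each term of the bound separately.

For $d=1$, use the instances of Section A.1 with $\kappa=3$ and $U=V$. They have $R\le e^{1/2}<2$ and give $cn^{1/5}$.

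For $d\ge2$, let $e^{-U}=e^{-V}$ be the indicator of the unit ball. A cap of angular radius $r$ has volume of order $r^{d+1}$. The ball therefore contains at least $cn^{(d-1)/(d+1)}$ disjoint closed caps $A_i$, each with a $1/n$ fraction of its volume. Let $e^{-V_i}$ be the indicator of the closure of the ball minus $A_i$, so that $R\le2$. Outside the ball, all oracles answer $s=x$. Each distance in Lemma A.1.1 is at least $1-(1-1/n)^n\ge1/2$, which gives the bound.

For the logarithmic term, let $e^{-U}$ be the indicator of $[0,1]^d$. Cut the cube into $\lfloor R_0\rfloor$ equal slabs orthogonal to $e_1$, and let each closed slab define a uniform target. Outside the cube, use the same answer for all slabs. At a point of the cube there are at most four answers: interior, boundary, $s=e_1$ and $s=-e_1$.

An exact sample identifies the slab almost surely. So for almost every value of the internal randomness, the answer sequences of the different slabs form a prefix-free code. By Kraft's inequality their average length is at least $\log_4\lfloor R_0\rfloor$. Taking expectations, some slab needs this many queries on average. ∎

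### A.3 Proof of Theorem 3.2.1

**Lemma A.3.1 (On-Policy Width).** *Let $z_1,z_2,\dots$ be i.i.d. from a log-concave density $\nu$ on $\mathbb R^D$. Let $I_t\subseteq O_t$ be random convex sets such that $O_t\setminus I_t$ contains none of $z_1,\dots,z_t$. Put $r=\alpha_D/(1-\alpha_D)$. For $t\ge1$, $\epsilon\in(0,1]$ and $u>0$,*
$$\mathbb P\big(\nu(O_t\setminus I_t)>2\epsilon+u\big)\le e^{C\epsilon^{-r}-tu},\qquad \mathbb E\,\nu(O_t\setminus I_t)\le Ct^{\alpha_D-1}.$$

*Proof.* Note that $r=(D-1)/2$ for $D\ge2$ and $r=1/4$ for $D=1$. After an affine map, (F1) applies to $\nu$. Tile $\mathbb R^D$ by unit cubes $Q$, and let $b_Q=\sup_{z\in Q}a^{-1}e^{-a|z|}$ and $S=\sum_Q\sqrt{b_Q}$.

In each $Q$, apply (F2) with accuracy $\epsilon_Q=\epsilon/(S\sqrt{b_Q})$, using the single bracket $(\emptyset,Q)$ when $\epsilon_Q\ge1$. Taking unions over $Q$ gives brackets for all convex sets, with $\nu$-width at most $\sum_Q b_Q\epsilon_Q=\epsilon$. The logarithm of their number is at most $C\sum_Q\epsilon_Q^{-r}\le C\epsilon^{-r}$.

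Let $F\subseteq O_t\subseteq G$ and $F'\subseteq I_t\subseteq G'$ be brackets. Then $F\setminus G'$ contains no sample point, and $\nu(O_t\setminus I_t)\le\nu(F\setminus G')+2\epsilon$. A fixed set of mass greater than $u$ is missed with probability at most $e^{-tu}$. A union bound over pairs of brackets gives the first claim. Integrating it over $u$ with $\epsilon=t^{\alpha_D-1}$ gives the second. ∎

**Lemma A.3.2 (Burn-In).** *There is $q=q(d)>0$ such that ARS reaches $\mu(K)\ge q\mu(O)$ within $q^{-2}\log R$ rounds in expectation.*

*Proof.* The proposal law $\nu$ is log-concave on $\mathbb R^{d+1}$. In coordinates where (F1) applies, let $S=B(0,a/2)$ and $q=a|S|/2$. Then $\nu(S)\ge2q$. Every half-space containing a point $z\in S$ has mass at least $q$, because it contains half of $B(z,a/2)$.

While $\nu(K)<q$, the proposal lies in $S\setminus K$ with probability at least $q$. In that case the cut multiplies $\mu(O)$ by at most $1-q$. Since $Z\le\mu(O)\le RZ$, this can happen at most $q^{-1}\log R$ times. ∎

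*Proof of the theorem.* Condition on the end of the burn-in. Let $\nu$ be the proposal law at that time, and let $p=\nu(K)\ge q$. We can generate the later proposals by drawing $z_1,z_2,\dots$ i.i.d. from $\nu$ and skipping those outside the current $O$.

Let $I_t,O_t$ be the sets after $t$ draws. Once processed, each draw lies in $I$ or outside $O$, and it stays there. Lemma A.3.1 therefore applies with $D=d+1$. Draw $t+1$ causes a query with probability $\mathbb E\,\nu(O_t\setminus I_t)$, so the first $t_0=\lceil2n/p\rceil$ draws cause at most $Cn^{d/(d+2)}$ queries in expectation.

Let $\tau$ be the index of the $n$-th draw in $K$. It has mean $n/p$ and variance at most $n/p^2$. The expected number of remaining queries is at most
$$\mathbb E(\tau-t_0)_+\le\frac{\operatorname{Var}\tau}{t_0-\mathbb E\tau}\le\frac1q.\qquad∎$$

### A.4 Proof of Theorem 3.2.2

Let $V$ be finite and $\xi$-strongly convex on a neighborhood of the closed ball $B(x_0,2r_0)$. Suppose that $k$ points have been queried, and put $r=r_0(2k+2)^{-1/d}$. At least half of the volume of $B(x_0,r_0)$ is at distance at least $r$ from all of them.

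Take such a point $x$ and a subgradient $s$ at $x$. Strong convexity, followed by convexity along rays, gives
$$V(x')\ge V(x)+s\cdot(x'-x)+\xi r^2/2\qquad\text{whenever }|x'-x|\ge r.$$
Thus $I$ lies above this affine function, and it misses $\{x\}\times[V(x),V(x)+\xi r^2/2)$. It follows that $\mu(K\setminus I)\ge c(k+1)^{-2/d}$.

There are at least $n$ rounds, and in each of them $\mu(O)\le RZ$ and $k\le N_n$. By Jensen's inequality,
$$\mathbb E N_n\ge cn\,\mathbb E(N_n+1)^{-2/d}\ge cn\,(\mathbb E N_n+1)^{-2/d}.$$
Since $N_n\ge1$, the theorem follows. ∎

### A.5 Proof of Theorem 3.3.1

We build the sampler first on one cell, then on a cube, and then on a convex body.

Let $Q_0=[0,1]^d$, and let $\mathcal D_k$ be its partition into dyadic cubes of side $2^{-k}$. For a cube $Q$ with center $x_Q$, let $2Q$ be the concentric closed cube of twice the side. Put $k_0=\lceil\log_2(4d)\rceil$. Given a convex function $\rho$ and $Q\in\mathcal D_k$, let $\ell_Q$ be the tangent of $\rho$ at $x_Q$ supplied by the oracle. With $h=2^{-k}$, define
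$$\chi_Q=\sum_{i=1}^d\big[\rho(x_Q+dh\,e_i)+\rho(x_Q-dh\,e_i)-2\rho(x_Q)\big].$$

**Lemma A.5.1 (Curvature).** *Let $\rho$ be convex on $2Q_0$, with values in an interval of known length $b$. Let $k\ge k_0$ and $S_k=8d^3b\,2^{k(d-2)}$.*

1. *For $Q\in\mathcal D_k$, we have $0\le\rho-\ell_Q\le\chi_Q\le8d^2b\,2^{-k}$ on $2Q$.*
2. *There is a procedure with at most $Ck$ queries that returns each $Q\in\mathcal D_k$ with probability $\chi_Q/S_k$, and otherwise returns nothing. In particular, $\sum_Q\chi_Q\le S_k$.*

*Proof.* The function $\rho-\ell_Q$ is convex and nonnegative. Its values at the points $x_Q\pm dh\,e_i$ sum to $\chi_Q$, and the convex hull of these points contains $2Q$. The points lie in $[-1/4,5/4]^d$, where the coordinate slopes of $\rho$ are at most $4b$ in absolute value. This proves the first claim.

For each direction $i$, the centers split into $dh^{1-d}$ arithmetic progressions with step $dh\,e_i$. Choose one of the resulting $d^2h^{1-d}$ progressions uniformly, say $x_1,\dots,x_r$, and extend it by $x_0$ and $x_{r+1}$. The increments $\delta_l=\rho(x_{l+1})-\rho(x_l)$ are nondecreasing and lie in $[-4bdh,4bdh]$.

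Draw $u$ uniformly from this interval. By bisection, find $l\in\{1,\dots,r\}$ with $\delta_{l-1}\le u<\delta_l$, if there is one, and return the cube centered at $x_l$. Since $\delta_l-\delta_{l-1}$ is the $i$-th term of $\chi_Q$, the cube $Q$ is returned with total probability $\chi_Q/(8bdh\cdot d^2h^{1-d})=\chi_Q/S_k$. ∎

Let $L(m)=1$ if $d=1$, and $L(m)=\log(em)$ otherwise. Put $\beta=\max\{1/2,1-2/d\}$ and $w(m)=C_0m^\beta L(m)^2$, where $C_0\ge1$ is chosen in the next proof.

**Lemma A.5.2 (Estimator).** *Let $m\ge1$ and $\epsilon=1/w(m)$. Let $\nu$ be a known measure on $Q_0$ with density at most $m$, and let $\rho$ be convex with $0\le\rho\le\epsilon$ on $2Q_0$. There is a function $T(\omega)\ge0$, not depending on $\rho$, with the following properties.*

1. *For each $\omega$, at most $CL(m)^2$ queries yield a random $Y$ with $|Y|\le T(\omega)$ and $\mathbb EY=\int\rho\,d(\omega-\nu)$.*
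2. *If $\omega\sim\operatorname{Poi}(\nu)$, then $\mathbb Ee^{2T(\omega)}\le2$.*

*Proof.* Write $\sigma=\omega-\nu$. We use the Orlicz norm $\|X\|=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$ under $\operatorname{Poi}(\nu)$. Suppose that $|g|\le1$ and that $g$ vanishes outside a set of $\nu$-mass at most $v$, where $v\ge1$. Campbell's formula gives $\mathbb Ee^{t\int g\,d\sigma}\le e^{vt^2}$ for $|t|\le1$, and hence
$$\Big\|\int g\,d\sigma\Big\|\le C\sqrt v.\tag{1}$$
We will construct $T$ with $\|T\|\le C\epsilon m^\beta L(m)^2=C/C_0$, where $C$ does not depend on $C_0$. A large $C_0$ then gives the second claim.

*The case $d=1$.* Let $F(x)=\sigma((x,1])$ and $W=\int_0^1|F|$. We have
$$\int\rho\,d\sigma=\rho(0)\sigma(Q_0)+\int_0^1\rho'(x)F(x)\,dx,$$
and $|\rho'|\le2\epsilon$ on $Q_0$. Draw $X$ with density $|F|/W$ and set
$$Y=\rho(0)\sigma(Q_0)+W\rho'(X)\operatorname{sgn}F(X),\qquad T=\epsilon|\sigma(Q_0)|+2\epsilon W.$$
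The second term of $Y$ is omitted if $W=0$. By (1) and convexity of the norm, $\|T\|\le C\epsilon\sqrt m$.

*The case $d\ge2$.* Let $k_1=\max\{k_0,\lceil d^{-1}\log_2m\rceil\}$. For $k_0\le k\le k_1$, put $\rho_k=\sum_{Q\in\mathcal D_k}\ell_Q\mathbf 1_Q$, and put $\rho_{k_1+1}=\rho$. Then
$$\int\rho\,d\sigma=\int\rho_{k_0}\,d\sigma+\sum_{k=k_0}^{k_1}\sum_{Q\in\mathcal D_k}\int_Q(\rho_{k+1}-\rho_k)\,d\sigma.\tag{2}$$

If a convex function has values in $[0,b]$ on a cube, its tangent at the center is at most $b$ there. By symmetry about the center, the tangent is also at least $-b$. Applying this to $\rho$ gives $|\rho_{k_0}|\le\epsilon$. Applying it to $\rho-\ell_Q$ on the children of $Q\in\mathcal D_k$ gives $|\rho_{k+1}-\rho_k|\le\chi_Q$ on $Q$ for $k<k_1$. For $k=k_1$, the same bound is Lemma A.5.1.

Define
$$\Delta_k=\max_{Q\in\mathcal D_k}\sup\Big\{\Big|\int_Qg\,d\sigma\Big|:g\text{ affine},\ |g|\le1\text{ on }Q\Big\}\quad(k\le k_1),$$
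and $\Delta_{k_1+1}=\max_{Q\in\mathcal D_{k_1}}(\omega+\nu)(Q)$.

We compute the first term of (2) exactly with $C$ queries. It is bounded by $C\epsilon\Delta_{k_0}$ in absolute value. For each level $k$, we draw $Q$ by Lemma A.5.1 with $b=\epsilon$, and estimate the inner sum of (2) by
$$\frac{S_k}{\chi_Q}\int_Q(\rho_{k+1}-\rho_k)\,d\sigma,$$
or by zero if nothing is returned. This is unbiased, because cubes with $\chi_Q=0$ contribute nothing to (2).

For $k<k_1$, the integral takes $C$ queries to compute. For $k=k_1$, put $g=\rho-\ell_Q$ and replace the integral by its unbiased estimate $\omega(Q)g(X)-\nu(Q)g(X')$. Here $X$ and $X'$ are drawn from $\omega$ and $\nu$ conditioned on $Q$, and a term of mass zero is omitted.

In both cases the estimate is bounded by $2^dS_k\Delta_{k+1}$ in absolute value. The sum $Y$ of all these terms is unbiased, uses at most $Ck_1^2\le CL(m)^2$ queries, and satisfies
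$$|Y|\le T:=C\epsilon\sum_{k=k_0}^{k_1+1}2^{k(d-2)}\Delta_k.$$

It remains to bound $\|T\|$. Throughout this sum, $m2^{-kd}\ge c$. Expanding $g$ in the constant and the rescaled coordinate functions of $Q$ bounds $\Delta_k$, for $k\le k_1$, by $C$ times a maximum of $Cm$ variables of the form (1), with $v\le Cm2^{-kd}$. For the last term, use $(\omega+\nu)(Q)\le|\sigma(Q)|+2$.

The norm of a maximum of $M$ variables is at most $C\log(2M)$ times the largest norm (van der Vaart & Wellner, 1996, Lemma 2.2.2). Hence $\|\Delta_k\|\le CL(m)\sqrt{m2^{-kd}}$, and
$$\|T\|\le C\epsilon L(m)\sqrt m\sum_{k=k_0}^{k_1+1}2^{k(d/2-2)}\le C\epsilon m^\beta L(m)^2.\qquad∎$$

**Lemma A.5.3 (One Cell).** *In the setting of Lemma A.5.2, Algorithm 2 draws exactly from $\operatorname{Poi}(e^{-\rho}\nu)$ with at most $CL(m)^2$ expected queries.*

*Proof.* All factors in Step 3 lie in $[0,1]$, since $0\le e^{-t}-1+t\le t^2$ for $t\ge0$. Given $\omega$, the two products are independent. By the Poisson generating function, their means are
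$$\exp\Big(-T-\int\rho\,d(\omega-\nu)\Big)\quad\text{and}\quad\exp\Big(-\int(e^{-\rho}-1+\rho)\,d\nu\Big).$$
Let $M=\mathbb E_{\operatorname{Poi}(\nu)}e^T$. With respect to $\operatorname{Poi}(\nu)$, the density of proposing and accepting $\omega$ is therefore
$$\frac1M\exp\Big(-\int\rho\,d\omega+\int(1-e^{-\rho})\,d\nu\Big).$$
This is $1/M$ times the density of $\operatorname{Poi}(e^{-\rho}\nu)$. So the output is exact, and each trial succeeds with probability $1/M$. By Wald's identity and $\epsilon^2m\le1$, the expected total cost is at most
$$\mathbb E_{\operatorname{Poi}(\nu)}\big[e^T\big(2T\cdot CL(m)^2+\epsilon^2m\big)\big]\le CL(m)^2.\qquad∎$$

**Lemma A.5.4 (Cube).** *Let $m,b\ge1$ and a Borel set $A\subseteq Q_0$ be known. Suppose that $V$ takes values in an interval of length $b$ on $2Q_0$, and that $\lambda e^{-V}\le m$ on $A$. Then one can draw from $\operatorname{Poi}(\lambda e^{-V}\mathbf 1_A)$ with at most $Cb^dm^{\gamma_d}L(m)^5$ expected queries.*

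*Proof.* Define $\chi_Q$ and $\ell_Q$ from $V$, and put $M_k=\max\{1,3m2^{-kd}\}$. Note that $M_k\le m$ for $k\ge k_0$. Starting from $\mathcal D_{k_0}$, split a cube $Q\in\mathcal D_k$ whenever $\chi_Q>1/w(M_k)$.

For a final cube $Q$, the function $\rho=V-\ell_Q$ lies in $[0,1/w(M_k)]\subseteq[0,1]$ on $2Q$. The known measure $\nu=\lambda e^{-\ell_Q}\mathbf 1_{A\cap Q}$ thus has density at most $3m$. After rescaling $Q$ to $Q_0$, its density is at most $M_k$, so Lemma A.5.3 applies. Treating the final cubes independently, the total cost is at most $CL(m)^2$ times one plus the number of splits.

At levels with $M_k=1$, a split requires $2^k\le Cb$ by the first part of Lemma A.5.1. These levels have at most $Cb^d$ splits in total, and the subdivision terminates. At any other level, the second part of that lemma bounds the number of splits by
$$\min\{2^{kd},S_kw(M_k)\}\le\min\big\{2^{kd},\ Cb\,m^\beta L(m)^2\,2^{k(d-2-d\beta)}\big\}.$$

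For $d\le3$, we have $d-2-d\beta=d/2-2<0$. Use the first bound when $2^k\le m^{1/(d+4)}$ and the second otherwise. The two geometric series sum to at most $Cb\,m^{d/(d+4)}L(m)^2$.

For $d\ge4$, we have $d-2-d\beta=0$. At most $CL(m)$ levels have $M_k>1$, which gives at most $Cb\,m^{1-2/d}L(m)^3$ splits. ∎

Let $\Lambda(m)=\log^6(em)$ if $d=2$, and $\Lambda(m)=1$ otherwise.

**Lemma A.5.5 (Convex Body).** *Let $m,b\ge1$, a compact convex set $I\subseteq B(0,b)$, and a Borel set $A\subseteq I$ be known. Suppose that $0\le V\le b$ on $I$ and $\lambda e^{-V}\le m$ on $A$. Then one can draw from $\operatorname{Poi}(\lambda e^{-V}\mathbf 1_A)$ with at most $Cb^Cm^{\alpha_d}\Lambda(m)$ expected queries.*

*Proof.* We may assume $|I|>0$. Use the notation of (F3), and put $v(x)=|B_x|$. On $A\cap\{v<1/m\}$ we thin from intensity $m$, which costs at most $Cb^dm^\theta$ by (F3).

Let $\eta=1/(9d)$. If $y\in x+\eta B_x$, then
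$$(1-\eta)B_x\subseteq B_y\subseteq(1+\eta)B_x.\tag{3}$$
The first inclusion holds because $y+(1-\eta)B_x\subseteq x+B_x\subseteq I$. For the second, the point $x'=x-(y-x)/\eta$ lies in $I$, and $x=(y+\eta x')/(1+\eta)$. Convexity then gives $x+B_y/(1+\eta)\subseteq I$.

Choose a maximal family of points $x_i$ with $v(x_i)\ge1/m$ such that the sets $x_i+\eta B_{x_i}$ are disjoint. It is finite by volume. By Auerbach's lemma, there are centered parallelepipeds $P_i$ with $P_i\subseteq B_{x_i}\subseteq dP_i$. None of this requires queries.

If $v(x)\ge1/m$, then $x+\eta B_x$ meets some $x_i+\eta B_{x_i}$. By (3), $B_x\subseteq2B_{x_i}$, and so
$$x\in x_i+3\eta B_{x_i}\subseteq x_i+P_i/2.$$
Partition $A\cap\{v\ge1/m\}$ among the sets $x_i+P_i/2$. An affine map takes $x_i+P_i/2$ to $Q_0$ and $x_i+P_i\subseteq I$ to $2Q_0$. In these coordinates, the intensity on the $i$-th part is at most $mv(x_i)$. We apply Lemma A.5.4 to each part with this bound.

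Consider the indices with $2^l\le mv(x_i)<2^{l+1}$. Their sets $x_i+\eta B_{x_i}$ are disjoint and have volume at least $\eta^d2^l/m$. By (3) and $(1+\eta)^d<2$, they lie in $\{v\le2^{l+2}/m\}$. So (F3) bounds the number of these indices by $Cb^dm^\theta2^{-l\theta}$. The total cost of the parts is at most
$$Cb^{2d}m^\theta\sum_{l\ge0:\ 2^l\le m|I|}2^{l(\gamma_d-\theta)}L(2^l)^5.$$

- For $d=1$, we have $\theta=0$ and $\gamma_d=1/5$, so the sum is at most $C(mb)^{1/5}$.
- For $d=2$, we have $\gamma_d=\theta$, so the sum is at most $Cb\log^6(em)$.
- For $d\ge3$, we have $\gamma_d<\theta$, so the sum is bounded. ∎

*Proof of the theorem.* We follow the steps of Algorithm 3.

*Step 1.* After the burn-in of Lemma A.3.2, use the notation of the proof of Theorem 3.2.1. Since $\nu(K)\ge q$, the stopping rule holds once $\nu(O_t\setminus I_t)\le q/2$. By Lemma A.3.1 with $\epsilon=q/8$ and $u=q/4$, this fails with probability at most $Ce^{-qt/4}$. The step therefore costs at most $C(1+\log R)$ queries in expectation.

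The final envelope is a known log-concave function that dominates $e^{-V}$ and has integral at most $2Z$. Change coordinates and shift $V$ so that the envelope is a density with mean zero and identity covariance. Then $Z\ge1/2$, and $e^{-V(x)}\le a^{-1}e^{-a|x|}$ by (F1). Replacing $V(x)$ by $V(x/a)-\log a$ gives $V(x)\ge|x|$ and $Z\ge c_0:=a^{d+1}/2$. The outputs are mapped back at the end.

*Step 2.* The updates preserve $I_j\subseteq\{V\le j\}\subseteq O_j$, and no processed point remains in $O_j\setminus I_j$. Apply Lemma A.3.1 with $D=d$ and the uniform law on $B(0,j)$. Level $j$ costs at most $Cm_j^{\alpha_d}$ queries in expectation, and
$$\mathbb E|O_j\setminus I_j|\le Cj^dm_j^{\alpha_d-1}.$$

*Step 3.* On $E_j$ we have $V\ge j-1$, so $\lambda e^{-V}\le m_j$, where $m_j\ge1$. Thinning on $E_j\setminus I_j$ costs at most $Cj^dm_j^{\alpha_d}$ in expectation. On $E_j\cap I_j$, Lemma A.5.5 with $b=j$ gives a cost of at most $Cj^Cm_j^{\alpha_d}\Lambda(m_j)$.

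Outside $\bigcup_jO_j$ we have $V(x)\ge\max\{J,|x|\}$, so thinning costs at most $C\lambda e^{-J}J^d\le CJ^d$. Since $m_j$ decays geometrically, Step 2 and one run of Step 3 together cost at most $C\lambda^{\alpha_d}\Lambda(\lambda)$ in expectation.

*Step 4.* Given Steps 1 and 2, the runs of Step 3 are independent draws from $\operatorname{Poi}(\lambda e^{-V})$. The number of points in a run is Poisson with mean $\lambda Z\ge2n$. By Chebyshev's inequality, it is less than $n$ with probability at most $\lambda Z/(\lambda Z/2+1)^2\le1/2$. Wald's identity shows that repetition at most doubles the expected cost.

Given their number, the points in random order are i.i.d. from $\pi^\star$. The output is therefore exact. Since $\lambda=2n/c_0$, the stated bound follows. ∎

### A.6 Proof of Theorem 4.2.1

Condition 4.1.1 gives $|x|^2/2\le V(x)\le\kappa|x|^2/2$. Hence $\lambda=2n\kappa^{d/2}$ satisfies $\lambda Z\ge2n$.

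Tile $\mathbb R^d$ by unit cubes $Q$, and let $r_Q$ be the distance from $Q$ to the origin. On $Q$ we have $\lambda e^{-V}\le m_Q:=\lambda e^{-r_Q^2/2}$, and on $2Q$ we have $0\le V\le C(1+r_Q^2)$. If $m_Q\ge1$, apply Lemma A.5.4. Otherwise use thinning, which costs $m_Q\le m_Q^{\gamma_d}$ queries in expectation. One draw from $\operatorname{Poi}(\lambda e^{-V})$ thus costs at most
$$C\lambda^{\gamma_d}L(\lambda)^5\sum_Q(1+r_Q^2)^de^{-\gamma_dr_Q^2/2}\le Cn^{\gamma_d}L(n)^5.$$
Step 4 of Algorithm 3 turns this into $n$ exact samples at no more than twice the expected cost. ∎
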